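\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}

\parskip=\medskipamount

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\left<}
\newcommand{\ra}{\right>}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\head}[1]{\noindent{\bf #1.}}
\newcommand{\pf}[1]{\noindent{\it #1.}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Ultrametric Diffusion over Gaussian Hierarchical Barriers: Relaxation Exponent and Freezing of Polymers on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

We consider symmetric kinetic matrices on a $p$--adic tree whose barriers fluctuate inside each Parisi block. The barriers are hierarchical Gaussian fields, cut off at zero, with a limiting variance profile that has no atom at the scale of the whole block. We prove that the survival probability is at most $t^{-1/z+o(1)}$. The exponent $z$, assumed positive, solves an explicit equation containing the free energy of a directed polymer on a tree with branching number $p^{\min(1+z,2)}$. This exponent is exact for every profile when $z\ge1$. It is exact for all $z>0$ when the entries are independent or the disorder is scale invariant. It is also exact for a family of one--step profiles, for some of which basin--to--basin kinetics predicts a wrong exponent. For scale invariant disorder with $z>1$ we find the mean survival probability up to constant factors: it acquires a power of $\ln t$ when the polymer freezes. In the same regime, two independent walkers leave a large basin by the same transition with probability of order one if and only if the disorder exceeds the freezing threshold.

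\end{abstract}

\maketitle

Since the 1980s, slow relaxation in glasses and proteins has been modelled by a random walk on states grouped into nested basins \cite{os,abko}. If the rate of a jump depends only on the level of the smallest basin containing both of its ends, the kinetic matrix has the Parisi form and can be diagonalized explicitly. For basins with $p$ sub--basins and rates $p^{-(\alpha+1)\gamma}$ at level $\gamma$, the probability of finding the system in its starting state decays as $t^{-1/\alpha}$. Real barriers are random, and one would like to know what remains of this law.

Avetisov, Bikulov and Nechaev \cite{abn} raised this question and attached one Gaussian barrier to each block of the Parisi matrix. They noticed that the survival probability then resembles the partition function of a directed polymer on a disordered tree \cite{ds}. After linearizing in the disorder at $\alpha=0$, they argued that the freezing of the polymer locks parts of the landscape beyond a critical time. Their matrices are constant on blocks, because all transitions between two basins are supposed to share one saddle. Constancy on blocks also underlies the exact solutions of \cite{koa} and the theory of hierarchical Laplacians \cite{bgpw,bbp}.

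Here we drop that assumption and let the barriers fluctuate on all scales inside a block. The matrix can no longer be diagonalized explicitly. On the other hand, the total rate between two basins is now a polymer partition function, with no linearization. The difficulty is that this sum may be dominated by a sparse set of transitions, which the walker must first reach through the equally disordered interior of the basin.

Several neighboring problems have been treated. Heat kernel bounds on ultrametric spaces follow from an assumed Poincar\'e inequality and a uniform bound on the tails of the jumps \cite{bghh}. Independent long--range conductances with enough moments leave the exponent unchanged \cite{ckw}. The exponent of long--range percolation is studied in \cite{cs,cck}, and recurrence of its hierarchical version in \cite{dg}. For nearest--neighbor walks in log--correlated potentials, a freezing transition of the dynamical exponent was predicted in \cite{cld}, and rigorous results in two dimensions are in \cite{bdg}. As far as we know, these works do not give the exponents found below. Our proofs borrow three ideas: flows built scale by scale \cite{cs}, flows on trees obtained by a second moment argument \cite{lp}, and the concave hull solution of the generalized random energy model \cite{grem}.

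To define the ensemble, take as states the $N=p^\Gamma$ leaves of a $p$--ary tree, $p\ge2$. A {\it basin} of level $k$ is the set of $p^k$ leaves below one vertex. A {\it block} of level $n$ is a product $B\times B'$ of two distinct basins of level $n$ lying in one basin of level $n+1$. We write $L=p^n$. A {\it cell} of depth $j$ in this block, $0\le j\le n$, is a product $A\times A'$ of basins $A\subset B$, $A'\subset B'$ of level $n-j$. Thus the cells of a block form a tree with branching number $p^2$.

Each cell carries a centered Gaussian variable $\xi$ of variance $\sigma^2_{n,j}\ge0$. The cells $A\times A'$ and $A'\times A$ carry the same variable, and otherwise the variables are independent. For $(x,y)\in B\times B'$ the barrier and the rate are
\be
u_{xy}=(\alpha+1)\ln L+\sum_{{\rm cells}\,\ni\,(x,y)}\xi,\qquad q_{xy}=\min\left(1,e^{-u_{xy}}\right).
\label{model}
\ee
The minimum says that a negative barrier counts as zero. The kinetic matrix $T$ has off--diagonal entries $q_{xy}$ and zero column sums. Its law is invariant under all permutations of the states that preserve the hierarchy. We assume throughout that the variances have a finite limiting profile:
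\be
\frac1{\ln L}\sum_{j\le\eta n}\sigma_{n,j}^2\longrightarrow V(\eta)\quad(n\to\infty,\ 0\le\eta\le1),\qquad \lim_{\eta\to0}V(\eta)=0.
\label{profile}
\ee

Three examples should be kept in mind. If $\sigma_{n,0}=\sigma$ and the other variances vanish, then $V\equiv0$. For $p=2$ this is the ensemble of \cite{abn}, up to the unit of time and the cutoff. In the {\it one--step ensemble} the only nonzero variance is $\sigma^2_{n,j}=v\ln L$ at $j=\lfloor\eta_0n\rfloor$, where $0<\eta_0\le1$. The matrix is then constant on squares of side about $L^{1-\eta_0}$, and $\eta_0=1$ gives independent entries. In the scale invariant {\it polymer ensemble} $\sigma_{n,j}=\sigma>0$ for all $n,j$, so that $V(\eta)=v\eta$ with $v=\sigma^2/\ln p$.

Let $\hat V$ be the least concave majorant of $V$. For $b>0$ put
\be
f_b(v)=\min_{0<m\le1}\left(\frac bm+\frac{mv}2\right)=\begin{cases}b+v/2,&v\le2b,\\ \sqrt{2bv},&v\ge2b,\end{cases}\qquad F(b)=\int_0^1f_b\big(\hat V'(\eta)\big)\,d\eta .
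\label{free}
\ee
This is the free energy, in units of $\ln p$ per step, of a polymer with profile $V$ on a tree with branching number $p^b$ \cite{ds,grem}. It is continuous and strictly increasing in $b$. Hence for $\alpha+1>F(1)$ there is a unique $z>0$ with
\be
\alpha+1=\begin{cases}F(1+z),&z\le1,\\ F(2)+z-1,&z\ge1.\end{cases}
\label{z}
\ee
The heuristic reason for the branching number in \eq{z} is simple. A walker that spends a time $L^z<L$ in a basin visits about $L^z$ states. It therefore tries only $L^{1+z}$ of the $L^2$ barriers of a block.

We also need the annealed exponent $\bar z$, defined by $\alpha+1=f_{1+\bar z}(V(1))$. The inequality $q_{xy}\le e^{-mu_{xy}}$, with the minimizing $m$ from \eq{free}, gives
\be
\la q_{xy}\ra\le L^{-1-\bar z+o(1)},
\label{annealed}
\ee
where $\la\dots\ra$ is the average over the barriers. For the one--step ensemble the term $o(1)$ is absent.

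Denote by $W_x(t)=(e^{tT})_{xx}$ the survival probability of the state $x$, and by $\tau$ the relaxation time, that is, the inverse spectral gap of $T$. By symmetry $\la W_x(t)\ra=N^{-1}\la{\rm Tr}\,e^{tT}\ra$.

\head{Theorem 1} {\it Assume \eq{profile} and $\alpha+1>F(1)$. For every $\eps>0$ there is $c>0$ such that the following holds for all large $t$, all $N\ge t^{1/z}$ and every state $x$.

{\rm(i)} $\la W_x(t)\ra\le t^{-1/z+\eps}$. Moreover, $W_x(t)\le t^{-1/z+\eps}$ with probability at least $1-t^{-c}$, and $\tau\le N^{z+\eps}$ with probability at least $1-N^{-c}$.

{\rm(ii)} The three reverse inequalities hold, with $-\eps$ in place of $\eps$ and with the same probabilities, in each of the following cases: {\rm(a)} $z\ge1$; {\rm(b)} $z=\bar z$; {\rm(c)} the ensemble is one--step and $(1-\eta_0)z<\bar z$.}

If $V(\eta)\le\eta V(1)$ for all $\eta$, then $F(b)=f_b(v)$ with $v=V(1)$, and either (a) or (b) holds. This covers the polymer ensemble and independent entries. For them the exponent is exact whenever the following expression is positive:
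\be
z=\begin{cases}\alpha-v/2,& v\le\min(4,\alpha+1),\\ (\alpha+1)^2/(2v)-1,&\alpha+1\le\min(v,2\sqrt v),\\ \alpha+2-2\sqrt v,& v\ge4,\ \alpha+1\ge2\sqrt v.\end{cases}
\label{phases}
\ee
The last two lines are frozen phases. In the second one, $z$ does not change when all barriers are multiplied by a common factor, so it does not depend on the temperature.

In the cases (a)--(c) the theorem also gives the edge of the spectral density. Let $n(\lambda)$ be the mean fraction of eigenvalues of $-T$ in $[0,\lambda]$. Then $e^{-\lambda t}n(\lambda)\le\la W_x(t)\ra\le n(\lambda)+e^{-\lambda t}$. Taking $t=\lambda^{-1}$ and $t=\lambda^{-1-\eps}$ gives $n(\lambda)=\lambda^{1/z+o(1)}$, when first $\Gamma\to\infty$ and then $\lambda\to0$.

For the polymer ensemble we can go beyond exponents. Put $\sigma_c=2\sqrt{\ln p}$, which corresponds to $v=4$, and
\be
\Lambda_n(\sigma)=p^{nf_2(v)}(n+1)^{-\theta},\qquad\theta=\begin{cases}0,&\sigma<\sigma_c,\\ 1/2,&\sigma=\sigma_c,\\ 3\sigma/(2\sigma_c),&\sigma>\sigma_c.\end{cases}
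\label{Lambda}
\ee
We say that a positive random sequence is {\it of order} $x_n$ if its ratio to $x_n$ is tight in $(0,\infty)$.

\head{Theorem 2} {\it For the polymer ensemble with $z>1$ there are constants $c,C>0$ such that, for $t\ge2$ and $N\ge t^{1/z}$,}
\be
c\,t^{-1/z}(\ln t)^{\theta/z}\le\la W_x(t)\ra\le C\,t^{-1/z}(\ln t)^{\theta/z}.
\label{sharp}
\ee

\head{Theorem 3} {\it Consider the polymer ensemble with $z>1$ and $\Gamma=n+1$. Start two independent walkers, in the same landscape, from uniformly chosen states of a basin $B$ of level $n$. Let $Q_n$ be the probability, given the barriers, that their first jumps out of $B$ use the same pair $(x,y)$. Then $Q_n$ is of order $\Lambda_n(2\sigma)/\Lambda_n(\sigma)^2$. This ratio is exponentially small in $n$ for $\sigma<\sigma_c$, equals $(n+1)^{-2}$ for $\sigma=\sigma_c$, and equals $1$ for $\sigma>\sigma_c$.}

We begin the proofs with an inequality that links consecutive levels. Write $\|X\|_r=\la|X|^r\ra^{1/r}$ for $r>0$, and $q(S,S')=\sum_{x\in S,\,y\in S'}q_{xy}$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on levels or on time.

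For a basin $B$, let $T_B$ be the kinetic matrix built from the rates inside $B$, let $\tau_B$ be its relaxation time, and let $\mu_B$ be the uniform probability measure on $B$. For a function $f$ on $B$ with zero sum put $G_B(f)=(f,(-T_B)^{-1}f)$. By Thomson's principle \cite{lpbook}, $G_B(f)$ is the least energy $\sum_{\{x,y\}}I_{xy}^2/q_{xy}$ of a flow $I$ inside $B$ with divergence $f$.

For a basin $A$ of level $k\ge1$, let $\Pi_A$ be the orthogonal projection on the functions that are supported in $A$, have zero sum, and are constant on basins of level $k-1$. Let $Y_A$ be the maximum of $G_A$ on the unit vectors of this space. Every zero--sum $f$ on $B$ equals $\sum_{A\subset B}\Pi_Af$. Flows inside different basins of one level use disjoint edges, and $\sqrt{G_B}$ is a norm. Therefore
\be
\sqrt{G_B(f)}\le\sum_{k\ge1}\Big(\sum_{A\subset B\ \text{of level}\ k}Y_A\,|\Pi_Af|^2\Big)^{1/2},
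\label{split}
\ee
where $|\cdot|$ is the Euclidean norm. Fix $r\ge1$ and put $\rho_k=p^{-k}\|Y_A\|_r$ for $A$ of level $k$. These numbers are finite, since $1/q_{xy}$ has all moments.

\head{Lemma 1} {\it Let $\nu$ be a random probability measure on a block $B\times B'$ of level $n$, determined by the variables of this block. Let $d\le n$ and $O_1,\dots,O_{n-d}$ be nonrandom. Suppose that each marginal $\nu_1,\nu_2$ gives equal masses to its basins of level $n-d$, and that $\sum_{A\ \text{of level}\ k}\nu_i(A)^2\le O_k$ for $1\le k\le n-d$ and $i=1,2$. Then}
\be
\rho_{n+1}\le\Big\|\sum_{x,y}\frac{\nu(x,y)^2}{q_{xy}}\Big\|_r+2p\Big(\sum_{k=1}^{n-d}\sqrt{\rho_kO_k}\Big)^2 .
\label{renewal}
\ee

\pf{Proof} Let $B^+$ be the basin of level $n+1$ containing $B$, with sub--basins $B_1,\dots,B_p$. A unit vector in the range of $\Pi_{B^+}$ has the form $\sum_{i\ge2}c_i(\mu_{B_i}-\mu_{B_1})$ with $\sum c_i^2\le L$. By the Cauchy--Schwarz inequality, $Y_{B^+}\le L\sum_{i\ge2}G_{B^+}(\mu_{B_i}-\mu_{B_1})$. Hence $\rho_{n+1}\le\|G_{B^+}(\mu_B-\mu_{B'})\|_r$.

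Move $\mu_B$ to $\nu_1$ inside $B$, cross the block with the flow $\nu$, and move $\nu_2$ to $\mu_{B'}$ inside $B'$. This gives
$$
G_{B^+}(\mu_B-\mu_{B'})\le G_B(\mu_B-\nu_1)+\sum_{x,y}\frac{\nu(x,y)^2}{q_{xy}}+G_{B'}(\nu_2-\mu_{B'}).
$$
Apply \eq{split} to $f=\mu_B-\nu_1$. For $A$ of level $k$ we have $|\Pi_Af|^2\le p^{1-k}\nu_1(A)^2$, and $\Pi_Af=0$ if $k>n-d$. The variables $Y_A$, $A\subset B$, are independent of $\nu$. Minkowski's inequality, conditionally on $\nu$, bounds the norm $\|\cdot\|_r$ of the $k$th inner sum by $p\rho_kO_k$. A second application, with the norm $\|\cdot\|_{2r}$, gives $\|G_B(f)\|_r\le p(\sum_k\sqrt{\rho_kO_k})^2$. The same holds for $B'$. \eop

Thus we need a measure $\nu$ that sits on low barriers and whose marginals are spread out on every scale. To construct it we discretize the profile. From now on $s=\alpha+1$ and
$$
D=\max(1-z,0)\in[0,1),\qquad b=2-D,\qquad\text{so that}\qquad s-F(b)=\max(z-1,0).
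$$
Fix integers $0\le K<M$. Put $d_i=\lfloor in/M\rfloor$ and $a_i=V(i/M)-V((i-1)/M)$. Let $U$ be the least concave majorant of the points $(i/M,V(i/M))$, $K\le i\le M$. For $i>K$ let $v_i$ be its slope on $[(i-1)/M,i/M]$, and put $m_i=\min(1,\sqrt{2b/v_i})$. The $m_i$ are positive, nondecreasing, and constant on each linear piece of $U$. On an initial part of such a piece $\sum a_i\le\sum v_i/M$, with equality on the whole piece. Since $m_i^2v_i\le2b$, we obtain
\be
\sum_{l=K+1}^i\frac{m_l^2a_l}2\le b\,\frac{i-K}M\qquad(K<i\le M),
\label{budget}
\ee
\be
F_{K,M}:=\frac1M\sum_{i>K}f_b(v_i)=\sum_{i>K}\Big(\frac b{Mm_i}+\frac{m_ia_i}2\Big)=\sum_{i>K}\Big(\frac bM-\frac{m_i^2a_i}2+m_ia_i\Big).
\label{FKM}
\ee

For fixed $K$ we have $F_{K,M}\to F(b)$ as $M\to\infty$. Indeed, $U\le\hat V$. The function $\eta\mapsto U(\min(1,\eta+(K+1)/M))$ is concave and majorizes $V$, so it majorizes $\hat V$. Hence $U\to\hat V$ on $(0,1)$, and by concavity $U'\to\hat V'$ almost everywhere. The functions $f_b(U')$ are bounded in $L^2$, because $f_b(v)\le b+\sqrt{2bv}$ and $\int U'\le V(1)$. So their integrals converge.

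\head{Lemma 2} {\it For every $\eps>0$ and $r\ge1$ there is $\delta>0$ such that, for all large $n$, some $\nu$ and $d$ satisfy the assumptions of Lemma 1 with}
\be
O_k=L^{-\delta}p^{-D(n-k)},\qquad\Big\|\sum_{x,y}\frac{\nu(x,y)^2}{q_{xy}}\Big\|_r\le L^{z-1+\eps}.
\label{goodnu}
\ee

\pf{Proof} Put $J=\lceil10/(1-D)\rceil$ and $K=J+2$. The integer $M>K$ will be fixed at the end, and $o(1)$ refers to $n\to\infty$. We take $d=d_J$ and $\delta=1/M$.

Consider first one cell of depth $d_K$. For an entry $(x,y)$ of this cell and $i>K$, let $X_i$ be the sum of its variables $\xi$ at the depths $d_{i-1}<j\le d_i$. Call the entry {\it good} if $X_i\le-m_ia_i\ln L$ for all $i>K$. The $i$th condition has probability $P_i=L^{-m_i^2a_i/2+o(1)}$; this includes the case $a_i=0$, where $P_i\ge1/2$. By \eq{budget},
$$
H_i:=p^{2(d_i-d_K)}P_{K+1}\cdots P_i\ge L^{-o(1)}p^{D(d_i-d_K)}.
$$
Let $\chi$ give the mass $1/H_M$ to each good entry. Its total mass has mean $1$.

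For two entries, let $i\le M$ be the largest index such that they share a cell of depth $d_{i-1}$. After step $i$ they use disjoint variables. So the probability that both are good is at most $(P_{K+1}\cdots P_M)(P_{i+1}\cdots P_M)$. Fix the first entry and a depth $j\ge d_K$. At most $p^{2(n-d_{i-1})-\max(j-d_{i-1},0)}$ second entries have this value of $i$ and have their row in the same basin of level $n-j$ as the first. Since $0\le D\le1$, the first marginal of $\chi$ satisfies
\be
\Big<\sum_{A\ \text{of level}\ n-j}\chi_1(A)^2\Big>\le\sum_{i>K}\frac{p^{2(d_i-d_{i-1})-\max(j-d_{i-1},0)}}{H_i}\le L^{2/M+o(1)}p^{-D(j-d_K)},
\label{second}
\ee
and so does the second marginal.

For $j=d_K$, \eq{second} bounds the second moment of the total mass. By the Paley--Zygmund inequality, this mass is at least $1/2$ with probability at least $L^{-2/M-o(1)}$. By Markov's inequality, the probability that one of the sums over $A$ in \eq{second} exceeds $\frac14L^{5/M}p^{-D(j-d_K)}$, for some $j$ or either marginal, is at most $L^{-3/M+o(1)}$. Call the cell {\it successful} if the mass is at least $1/2$ and no such excess occurs. For large $n$ this has probability at least $L^{-3/M}$. Success depends only on the variables strictly below the cell.

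Now match the $p^d$ basins of level $n-d$ in $B$ with those in $B'$ in any fixed way. Each of the resulting $p^d$ cells contains at least $p^{-2}L^{4/M}$ cells of depth $d_K$, and these succeed independently. Outside an event of probability at most $L\exp(-p^{-2}L^{1/M})$, every matched cell contains a successful one. Choose the first one in each matched cell, and spread the mass $p^{-d}$ uniformly over its good entries. This defines $\nu$. On the exceptional event let $\nu$ be uniform on the block.

In a chosen cell $\nu\le2p^{-d}\chi$. Also $p^{d_K-d}\le pL^{2/M}$. Hence for all $j\ge d$ and large $n$,
$$
\sum_{A\ \text{of level}\ n-j}\nu_i(A)^2\le p^{-d}L^{8/M}p^{-D(j-d)}\le L^{-1/M}p^{-Dj},
$$
where the last step uses $(1-D)J\ge10$. The uniform measure obeys the same bound. This proves the first part of \eq{goodnu}.

For the energy, write $H_M=L^{h+o(1)}$ and $E=\sum_{i>K}m_ia_i$. By \eq{budget} and \eq{FKM},
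$$
h\ge D(1-K/M),\qquad h+E=D(1-K/M)+F_{K,M}.
$$
A chosen cell has at least $H_M/2$ good entries. On each of them $1/q_{xy}\le L^{\max(s-E,0)}(1+e^{X})$, where $X$ is the sum of the variables at the depths $0,\dots,d_K$. These variables played no part in the choice, so $\|e^X\|_r=L^{rV(K/M)/2+o(1)}$. Off the exceptional event, the norm in \eq{goodnu} is therefore at most $L^{w+o(1)}$, where
$$
w=-D(1-K/M)+\max(s-F_{K,M},0)+rV(K/M)/2 .
$$
As $M\to\infty$, $w\to-D+\max(z-1,0)=z-1$, by \eq{profile}. Fix $M$ with $w<z-1+\eps$. The exceptional event is negligible by the Cauchy--Schwarz inequality, because $\|1/q_{xy}\|_{2r}\le L^C$. \eop

\pf{Proof of Theorem 1(i)} We show by induction that $\rho_k\le R\,p^{(z-1+\eps)k}$ for some $R\ge2p$. Assume this for $k\le n$. Since $z-1+\eps+D>0$, we have $\rho_kO_k\le RL^{z-1+\eps-\delta}$. Lemmas 1 and 2 give
$$
\rho_{n+1}\le L^{z-1+\eps}\left(1+2pn^2L^{-\delta}R\right)\le\frac Rp\,L^{z-1+\eps}\le R\,p^{(z-1+\eps)(n+1)}
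$$
for all $n$ above a threshold that does not depend on $R$. We choose $R$ large enough to cover the lower levels.

By \eq{split} and the Cauchy--Schwarz inequality, $\tau_B\le\sum_k\max_AY_A$, where the maximum runs over the basins $A\subset B$ of level $k$. There are at most $|B|$ of them, so $\|\tau_B\|_r\le C|B|^{z+\eps+1/r}$. Since $r$ and $\eps$ are arbitrary and the norms increase with $r$,
\be
\|\tau_B\|_r\le C_{r,\eps}|B|^{z+\eps}\qquad\text{for all }r\ge1,\ \eps>0 .
\label{gap}
\ee

Removing the transitions between different basins of level $k\le\Gamma$ lowers every eigenvalue of $-T$. Hence, for $B$ of level $k$,
\be
\la W_x(t)\ra\le p^{-k}\la{\rm Tr}\,e^{tT_B}\ra\le p^{-k}+\big<e^{-t/\tau_B}\big>\le p^{-k}+C_r\,t^{-r}\|\tau_B\|_r^r .
\label{bracket}
\ee
Take the largest $k$ with $p^{k(z+2\eps)}\le t$, and $r\ge1/\eps$. Then $\la W_x(t)\ra\le Cp^{-k}\le Ct^{-1/(z+2\eps)}$. As $\eps$ is arbitrary, this is the bound on the mean. The two other bounds follow from it and from \eq{gap} by Markov's inequality. \eop

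For the reverse inequalities we must enclose a basin in a set from which little flux escapes. In the cases (a) and (b) the basin itself will do. In the case (c) it has to be enlarged.

\head{Lemma 3} {\it Assume {\rm(a)}, {\rm(b)} or {\rm(c)}, and let $\eps>0$. To every basin $B$ of large level $k<\Gamma$ one can assign a random set $S\supset B$, by a rule that commutes with the symmetries of the hierarchy, such that with probability at least $1-p^{-ck}$}
\be
|S|\le\tfrac32|B|,\qquad q(S,S^c)\le|B|^{1-z+\eps}.
\label{cut}
\ee

\pf{Proof in the cases (a) and (b)} We may assume $\eps<z$. Let $Z_n$ be the sum of the rates in a block of level $n$. We claim that, for large $n$,
\be
\Prob\left(Z_n>L^{1-z+\eps/2}\right)\le L^{-c}.
\label{Zup}
\ee
In the case (b) this follows from \eq{annealed} and Markov's inequality.

In the case (a) we have $b=2$. Use the discretization with $K=0$, and include the variable of depth $0$ in $X_1$. Let $\Xi_i$ be the sum of $\exp(-X_{i+1}-\dots-X_M)$ over the entries of a cell of depth $d_i$. Then $\Xi_{i-1}$ is a sum of $p^{2(d_i-d_{i-1})}$ terms distributed as $e^{-X_i}\Xi_i$, with independent factors. Since $m_i\le1$,
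$$
\|\Xi_{i-1}\|_{m_i}\le L^{2/(Mm_i)+m_ia_i/2+o(1)}\,\|\Xi_i\|_{m_i}.
$$
The $m_i$ are nondecreasing, so these inequalities can be chained. By \eq{FKM} they give $\|Z_n\|_{m_1}\le L^{-s}\|\Xi_0\|_{m_1}\le L^{F_{0,M}-s+o(1)}$. Since $F(2)-s=1-z$, a large $M$ and Markov's inequality yield \eq{Zup}.

Take $S=B$. Every transition out of $B$ lies in one of $p-1$ blocks at each level $n\ge k$. With probability at least $1-Cp^{-ck}$, none of these blocks has the large sum appearing in \eq{Zup}. Given the sum of such a block, the expected share of the rows in $B$ is $p^{k-n}$, by symmetry. So the mean of $q(B,B^c)$ on this event is at most $\sum_{n\ge k}p^{1+k-n}p^{(1-z+\eps/2)n}\le C|B|^{1-z+\eps/2}$. Markov's inequality gives \eq{cut}.

\pf{Proof in the case (c)} We may assume that (a) and (b) fail. Then $b=1+z$ and $s=\eta_0f_b(v/\eta_0)+(1-\eta_0)b$. If $v\le2b\eta_0$, this equals $f_b(v)$, which is the case (b). Therefore $m=\sqrt{2b\eta_0/v}<1$ and $s=mv+(1-\eta_0)b$. Note also that $\bar z>0$.

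Call a cell of depth $\lfloor\eta_0n\rfloor$ a {\it gate} if its variable satisfies $\xi<-mv\ln L$. Gaussian bounds give
\be
\Prob({\rm gate})\le L^{-b\eta_0},\qquad\big<q_{xy}\,{\bf 1}_{\text{no gate}}\big>\le L^{-s+(1-m)mv}\big<e^{-m\xi}\big>=L^{-1-z}.
\label{gate}
\ee

Let $A$ be a basin of level $l\ge l_0$, where $l_0$ is a large constant. A {\it successor} of $A$ is a basin $A'$ such that $A''\times A'$ is a gate for some $A''\subset A$, in a block of level $n$ with $l\le n\le lz/\bar z$. Basins of level below $l_0$ have no successors. In such a block the cells that carry disorder are products of basins of level $l'=n-\lfloor\eta_0n\rfloor$. By the hypothesis (c), $l'\le(1-c_0)l$ for some $c_0>0$, once $l_0$ is large. Let $S$ be the union of $B$, its successors, their successors, and so on.

Count successors with multiplicity, one for each gate. By \eq{gate}, the mean of $\sum|A'|^{1-z}$ over the successors of $A$ is at most
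$$
\sum_{n\ge l}p^{l-l'}\,p^{n+1-l'}\,p^{-(1+z)(n-l')}\,p^{(1-z)l'}=\sum_{n\ge l}p^{l+1-zn}\le C|A|^{1-z}.
$$
Along a chain of successors starting from $B$ the levels decrease geometrically. So the chain has length at most $C\ln k$, and its gates involve distinct, hence independent, variables. Denote its last basin by $A$, with $A=B$ for the empty chain. Then
\be
\Big<\sum_{\rm chains}|A|^{1-z}\Big>\le k^C|B|^{1-z}.
\label{chains}
\ee
For a nonempty chain $|A|^z\le|B|^{(1-c_0)z}$. Hence $\la|S\setminus B|\ra\le k^C|B|^{1-c_0z}$.

A transition $(x,y)$ from $S$ to $S^c$ starts in the last basin $A$ of some chain; let $l$ be the level of $A$. The cell of $(x,y)$ is not one of the gates of this chain, because both sides of those gates lie in $S$. Thus only variables independent of the chain contribute. Moreover, if $l\ge l_0$ and the block of $(x,y)$ has level $n\le lz/\bar z$, then the cell is not a gate at all, since otherwise $y\in S$. By \eq{gate} and \eq{annealed}, the mean contribution of a given chain, conditioned on its presence, is at most
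$$
\sum_{n\ge l}p^{l+n+1}p^{-(1+z)n}+\sum_{n>lz/\bar z}p^{l+n+1}p^{-(1+\bar z)n}\le C|A|^{1-z}.
$$
For $l<l_0$ it is bounded by a constant, by \eq{annealed}. Together with \eq{chains} this gives $\la q(S,S^c)\ra\le k^C|B|^{1-z}$. Markov's inequality yields both parts of \eq{cut}. \eop

\pf{Proof of Theorem 1(ii)} Let $\eps<z/2$, and take the smallest $k$ with $p^{k(z-2\eps)}\ge t$. If $k\ge\Gamma$, then $W_x(t)\ge1/N\ge p^{-k}$. Otherwise apply Lemma 3 to the basin $B\ni x$ of level $k$.

Let $\pi_y$ be the probability that the walker started at $y$ is outside $S$ at time $t/2$. The counting measure is invariant, so $\sum_{y\in S}\pi_y\le t\,q(S,S^c)$. On the event \eq{cut} the average of $\pi_y$ over $B$ is therefore at most $p^{-\eps k}$. By symmetry and Markov's inequality, both \eq{cut} and $\pi_x\le1/2$ hold with probability at least $1-p^{-ck}-2p^{-\eps k}$. In that case
$$
W_x(t)=\sum_y\big(e^{tT/2}\big)_{xy}^2\ge\frac{(1-\pi_x)^2}{|S|}\ge\frac{p^{-k}}6\ge c\,t^{-1/(z-2\eps)} .
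$$
This proves the lower bounds for $W_x(t)$ and for its mean.

Finally take $k=\Gamma-1$. On the event \eq{cut} we have $N/p\le|S|\le3N/4$. The test function ${\bf 1}_S$ gives $\tau\ge|S|(1-|S|/N)/q(S,S^c)\ge cN^{z-\eps}$. \eop

The case (c) shows that the self--consistent branching number in \eq{z} has an observable effect. Basin--to--basin kinetics assumes equilibrium inside each basin, and so predicts the relaxation time $L/Z_n$. Take the one--step ensemble with $\eta_0=1/2$, $v=1.96$ and $\alpha=1.145$. Then $\bar z=0.165$ and $z=0.21$, so (c) holds. With high probability a block has $L^{0.02+o(1)}$ cells with $\xi\le-v\ln L$. Each of them contains about $L$ rates of size at least $L^{-0.185}$. Together with \eq{annealed} this gives $L/Z_n=L^{0.165+o(1)}$. The true relaxation time is $L^{0.21+o(1)}$.

We turn to the polymer ensemble. Let ${\cal Z}_n(\sigma)$ be the sum of $\exp(-\xi_1-\dots-\xi_n)$ over the $p^{2n}$ paths of length $n$ on a tree with branching number $p^2$ and independent centered Gaussian energies of variance $\sigma^2$. We use the following known fact:
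\be
{\cal Z}_n(\sigma)\ \text{is of order}\ \Lambda_n(\sigma)\quad\text{for every }\sigma>0 .
\label{known}
\ee
Indeed, the ratio converges in law to an almost surely positive and finite limit. This is proved in \cite{kp} for $\sigma<\sigma_c$, in \cite{as} for $\sigma=\sigma_c$, and in \cite{mad} for $\sigma>\sigma_c$.

A standard argument upgrades \eq{known} to the moment bounds
\be
\sup_n\la\Lambda_n/{\cal Z}_n\ra<\infty,\qquad\sup_n\big<({\cal Z}_n/\Lambda_n)^\beta\big><\infty\quad\text{for some }\beta\in(0,1).
\label{moments}
\ee
To see this, choose $R\ge1$ such that ${\cal Z}_n/\Lambda_n\in[1/R,R]$ with probability at least $3/4$ for all $n$, and choose $C_0\ge\sup_n|\ln(\Lambda_{n+1}/\Lambda_n)|$. Let $w_j$ be the smallest weight of a path of length $j\ge1$. If $C_1$ is large and $C_2=C_0+C_1$, then
$$
\Prob\left(w_j<e^{-C_1j}\right)\le p^{2j}e^{-C_1^2j/(2\sigma^2)}\le\tfrac14e^{-2C_2j}.
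$$
The variable ${\cal Z}_{n+j}$ is at least $w_j$ times the maximum of $p^{2j}$ independent copies of ${\cal Z}_n$. Used with $n-j$ in place of $n$, this gives
$$
\Prob\left({\cal Z}_n<e^{-C_2j}\Lambda_n/R\right)\le e^{-2C_2j}+4^{-p^{2j}}
$$
for $j\le n$. For $j>n$ the same bound follows by keeping a single path. This proves the first part of \eq{moments}. The same inequality shows that the maximum of the copies exceeds $Re^{C_2j}\Lambda_n$ with probability at most $1/2$. Hence $\Prob({\cal Z}_n>Re^{C_2j}\Lambda_n)\le p^{-2j}$, which proves the second part.

\pf{Proof of Theorem 2} Put $\kappa_n=L^{-s}\Lambda_n=p^{(1-z)n}(n+1)^{-\theta}$. Then $\kappa_n/\kappa_k\le p^{-(z-1)(n-k)}$ for $k\le n$.

Apply Lemma 1 with $r=1$, $O_k=1$ and a constant $d$. In each of $p^d$ matched cells of depth $d$, distribute the mass $p^{-d}$ in proportion to the rates. The total rate of such a cell is at least $\min(1,L^{-s}e^{-X}{\cal Z}_{n-d})$, where $X$ is an independent Gaussian variable of variance $(d+1)\sigma^2$. By \eq{moments}, the first term of \eq{renewal} is at most $C_d/\kappa_n$. If $\rho_k\le R/\kappa_k$ for $k\le n$, then
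$$
\rho_{n+1}\le\frac1{\kappa_n}\Big[C_d+2pR\Big(\sum_{i\ge d}p^{-(z-1)i/2}\Big)^2\Big].
$$
Choosing first $d$ and then $R$ large, we get $\rho_k\le R/\kappa_k$ for all $k$.

For a basin $B$ of level $k$ and $x\in B$, put $g_x=G_B(\delta_x-\mu_B)$. As in Lemma 1, \eq{split} gives
\be
\la g_x\ra\le p\Big(\sum_{l\le k}\sqrt{\rho_l}\Big)^2\le C/\kappa_k .
\label{green}
\ee
The sum $\sum_xg_x$ equals the sum of the inverse nonzero eigenvalues of $-T_B$. Since $e^{-\lambda t}\le1/(\lambda t)$, the first inequality in \eq{bracket} yields $\la W_x(t)\ra\le p^{-k}+C/(t\kappa_k)$. Take the largest $k$ with $p^k/\kappa_k\le t$. Then $k\le\Gamma$, and $p^{-k}$ is comparable to $t^{-1/z}(\ln t)^{\theta/z}$. This proves the upper bound in \eq{sharp}.

For the lower bound keep the same $k$, and let $\varphi=|B|^{-1/2}{\bf 1}_B$. By Jensen's inequality,
$$
\sum_{x\in B}W_x(t)\ge(\varphi,e^{tT}\varphi)\ge\exp\left(-t\,q(B,B^c)/|B|\right)\ge\exp\left(-C\,q(B,B^c)/\kappa_k\right).
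$$
The quantity $q(B,B^c)$ is at most the sum of the rates in $p-1$ blocks of each level $n\ge k$. By \eq{moments}, $\la q(B,B^c)^\beta\ra\le C\sum_{n\ge k}\kappa_n^\beta\le C\kappa_k^\beta$. So the right side is bounded below by a constant with probability at least $1/2$, and $\la W_x(t)\ra\ge cp^{-k}$. \eop

\pf{Proof of Theorem 3} For $x\in B$ let $\ell_x=q(\{x\},B^c)$. Put $Z=\sum_x\ell_x$ and $Z^{(2)}=\sum_{x\in B,\,y\notin B}q_{xy}^2$. Since $\kappa_n\to0$, \eq{known} shows that the cutoff in \eq{model} affects none of these rates, with probability tending to one. Hence $Z$ is of order $\kappa_n$, and $Z^{(2)}/Z^2$ is of order $\Lambda_n(2\sigma)/\Lambda_n(\sigma)^2$. It remains to compare $Q_n$ with $Z^{(2)}/Z^2$.

Let $h(x)$ be the mean time that a walker spends at $x$ before leaving $B$, starting from $\mu_B$. Then
$$
(-T_B+\ell)h=\mu_B,\qquad Q_n=\sum_{x\in B,\,y\notin B}q_{xy}^2\,h(x)^2 .
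$$
The matrix $-T_B+\ell$ is symmetric, so $Lh(x)$ is also the mean exit time from $x$. Let $g$ be the largest of three averages of $g_x$ over $B$: the uniform one, the one with weights $\ell_x/Z$, and the one with weights $\sum_{y\notin B}q_{xy}^2/Z^{(2)}$. The weights are independent of the rates inside $B$. So $\la g\ra\le C/\kappa_n$ by \eq{green}, and $Zg$ is tight.

For the upper bound put $\bar h=(\mu_B,h)$. The equation for $h$ gives $(h,-T_Bh)\le\bar h$ and $\sum_x\ell_xh(x)=1$. By the Cauchy--Schwarz inequality, $|h(x)-\bar h|\le(g_x\bar h)^{1/2}$. Averaging with the weights $\ell_x/Z$ gives $\bar h\le1/Z+(g\bar h)^{1/2}$, whence $\bar h\le2/Z+g$. Therefore
$$
Q_n\le Z^{(2)}\left(2\bar h^2+2g\bar h\right)\le4(2+Zg)^2\,\frac{Z^{(2)}}{Z^2}.
$$

For the lower bound, regard the walker as moving with the generator $T_B$ and killed at the rate $\ell$. Starting from $\mu_B$, it is killed before the time $L/(4Z)$ with probability at most $1/4$. So for at least half of the starting states $w$ this probability is at most $1/2$, and then $h(w)\ge1/(8Z)$. Among these states there is one with $g_w\le3g$; fix it.

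Start the walker without killing at $x$. The mean time it spends at any given state before hitting $w$ is at most the effective resistance $G_B(\delta_x-\delta_w)\le2g_x+2g_w$. By Jensen's inequality, the killed walker reaches $w$ with probability at least $e^{-2Z(g_x+g_w)}$. Hence $h(x)\ge e^{-2Z(g_x+g_w)}/(8Z)$. At least half of $Z^{(2)}$ comes from states with $g_x\le2g$, so
$$
Q_n\ge\frac{e^{-20Zg}}{128}\,\frac{Z^{(2)}}{Z^2}.
$$
Since $Zg$ is tight, the two bounds prove the first claim. The three values of the ratio follow from \eq{free} and \eq{Lambda}. \eop

These results allow a comparison with the picture proposed in \cite{abn}. Lowering $\alpha$ increases every rate and so decreases $\la W_x(t)\ra$. Therefore, when $\alpha+1\le F(1)$, and in particular at $\alpha=0$, Theorem 1(i) gives decay faster than any power in the limit $\Gamma\to\infty$. Thus with the rates \eq{model} the mean survival probability always tends to zero, and no positive fraction of the states stays locked. The freezing of the polymer appears instead as a transition in the strength of the disorder. It changes the law of the exponent in \eq{phases} and, for $z>1$, produces the logarithm in \eq{sharp}. For $z>1$ and $\sigma>\sigma_c$ it also makes a single transition carry a fraction of order one of all exits from a basin. This is a dynamical counterpart of the common saddle that \cite{abn} took as an assumption.

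Two questions are left open. For $z<1$ and profiles outside the cases (b) and (c) we have proved only the upper bounds, and we do not claim that \eq{z} is always exact there. We have also determined only the order of the overlap $Q_n$. Its limiting law in the frozen phase should involve the resistances inside the basin as well as the Gibbs weights of the polymer.

\end{document}
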